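# A Sharp Power Law for the Cost of Fitting a Zero Intercept in Gaussian Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far an estimated intercept can move the threshold for existence of the multinomial logistic maximum-likelihood estimator (MLE) when the true intercept is zero. We consider centered Gaussian features, a fixed number $K$ of classes, and sample size proportional to dimension. Recent work showed that the intercept can strictly raise the critical sample-to-dimension ratio, by about seven percent in a computed example. We prove that the multiplicative increase is bounded over all signals if and only if $K\le3$. For $K\ge4$ and large $A$, among models whose threshold without an intercept is at most $A$, the largest threshold with an intercept has order
$$A^{(K-1)(K-2)/2}/\log A,$$
up to constants depending only on $K$. We also find the exact exponent under every restriction on the rank of the signal. For $K\ge4$, it is $3$ at rank two and $3K-9$ at rank three. The upper bounds follow from a comparison theorem showing that only a rare class can make the two thresholds differ in order.

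## 1 Introduction

Multinomial logistic regression is usually fitted with an intercept. With $K$ classes and $d$ features, this adds $K-1$ parameters to the $(K-1)d$ slopes. When the true intercept is zero, both fits are correctly specified, and one might expect them to need similar amounts of data. We ask how different their requirements can be for the most basic property of the fit, the existence of a finite MLE. We answer this question up to constants for Gaussian features and fixed $K$.

A finite MLE exists when the sample admits no separating direction, where ties between classes are allowed (Silvapulle, 1981; Albert & Anderson, 1984). For binary labels and Gaussian features, Candès & Sur (2020) located the critical ratio of sample size to dimension. At zero true intercept, their threshold is the same whether or not an intercept is fitted. Anonymous (2026) obtained both thresholds for every fixed $K$ and discovered that they can differ. Proposition 3.1 of that paper proves a strict inequality for three classes, and its reference example has computed thresholds $9.493$ and $10.128$. To our knowledge, no earlier result decides whether the ratio is bounded, or bounds the larger threshold in terms of the smaller.

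**Our contributions.** All three results assume zero true intercept, and all constants depend only on $K$. First, we determine the largest threshold with an intercept that is compatible with a given bound on the threshold without one (Theorem 2.2). The ratio is bounded for $K\le3$. For $K\ge4$, an intercept can raise the threshold to the power $\binom{K-1}{2}$, divided by a logarithm, and no further. Second, we compare the two thresholds for every signal in terms of the smallest class probability (Theorem 2.3). Third, for $K\ge3$, we show that the smallest value of either threshold at signal strength at least $\gamma\ge1$ has order $\gamma^{1/(K-1)}$ (Theorem 2.4).

The examples need a very rare class, which at zero true intercept requires a very strong signal. A strong signal, however, tends to make the data separable even without an intercept. We prevent this by placing the class coefficients at geometrically increasing scales. The upper bound faces a different difficulty: an intercept may help to separate several groups of classes at once, on different scales. We handle all such configurations with a geometric inequality for affine classifiers whose decisions rarely change under dilation.

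Related work gives existence criteria for general categorical models (Sablica et al., 2026) and a condition for a bounded multinomial MLE without an intercept (Asgari et al., 2025). In the binary Gaussian model, Chardon et al. (2024) show that the critical sample size grows linearly with signal strength. The capacity scale $1/(p\log(1/p))$ for a label of probability $p$ goes back to Gardner's (1988) calculation for biased patterns, and our Lemma A.2 is a version of that effect. Our examples build on the idea of forcing two classes to tie in every separator, used in Appendix J of Anonymous (2026).

## 2 Model and Threshold Comparisons

**Notation.** Fix $K\ge2$ and put $q=K-1$. Positive constants $c,C$ depend only on $K$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. The Euclidean norm is $|\cdot|$, and $s_\pm=\max\{\pm s,0\}$. The coordinate vectors of $\mathbb R^q$ are $e_1,\dots,e_q$, and $e_0=0$.

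### 2.1 Multinomial logistic model

The data are $n$ independent pairs $(x_i,Y_i)$, with $x_i\sim N(0,\Sigma)$ in $\mathbb R^d$ and $\Sigma\succ0$. Labels take values in $\{0,\dots,q\}$. Their log-odds relative to class $0$ are $\Theta_0^\top x_i+b_0$. We take $b_0=0$ except in Section 3.3, and assume $\Theta_0^\top\Sigma\Theta_0\to S\succeq0$.

Choose $\theta_1,\dots,\theta_q\in\mathbb R^q$ with Gram matrix $S$, and set $\theta_0=0$. The associated population model is
$$z\sim N(0,I_q),\qquad \mathbb P(Y=j\mid z)=\pi_j(z):=\frac{e^{\theta_j^\top z}}{\sum_{k=0}^q e^{\theta_k^\top z}}.$$
Different choices of the vectors differ by an orthogonal map, which affects none of the quantities below. The smallest class probability is
$$p=p(S):=\min_j\mathbb P(Y=j)\in(0,1/K].$$

Let $\mathcal C_y=\{v\in\mathbb R^q:v_y\ge v_k\text{ for }0\le k\le q\}$, with $v_0=0$. Write $\operatorname{dist}_\Lambda^2(v,\mathcal C)=\inf_{u\in\mathcal C}(v-u)^\top\Lambda(v-u)$. For $g\sim N(0,I_q)$ independent of $(z,Y)$, define
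$$\alpha_\star(S)=\sup_{H,M,a}\ \inf_\Lambda\ \frac{\operatorname{tr}(\Lambda H^2)}{\mathbb E\operatorname{dist}_\Lambda^2(Mz+Hg+a,\mathcal C_Y)}. \tag{1}$$
Here $H$ and $\Lambda$ range over nonzero positive-semidefinite $q\times q$ matrices, $M\in\mathbb R^{q\times q}$, and $a\in\mathbb R^q$. A zero denominator gives the value $+\infty$. Define $\alpha_\star^0(S)$ by the same formula with $a=0$.

**Theorem 2.1** (Anonymous, 2026, Theorems 2.3 and 2.5). *One has $1<\alpha_\star^0(S)\le\alpha_\star(S)<\infty$. Suppose $n,d\to\infty$ with $n/d\to\alpha>1$. With a fitted intercept, the probability of a finite MLE tends to zero if $\alpha<\alpha_\star(S)$ and to one if $\alpha>\alpha_\star(S)$. Without a fitted intercept, the same holds with $\alpha_\star^0(S)$.*

That paper normalizes $H$ and $\Lambda$ to have trace one, which gives the same value by homogeneity. Theorem 2.1 is the only result of that paper used in our proofs.

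### 2.2 The largest effect of a fitted intercept

For $K\ge4$ and $2\le r\le K-1$, define
$$N(K,r)=\begin{cases}3,&r=2,\\[2pt] r(2K-3-r)/2,&r\ge3.\end{cases}$$

**Theorem 2.2.**

*(i) If $K\le3$ or $\operatorname{rank}S\le1$, then $\alpha_\star(S)\lesssim\alpha_\star^0(S)$.*

*(ii) Let $K\ge4$ and $2\le r\le K-1$. There is $A_0=A_0(K)$ such that, for all $A\ge A_0$,*
$$\boxed{\ \sup\big\{\alpha_\star(S):\ \operatorname{rank}S\le r,\ \alpha_\star^0(S)\le A\big\}\ \asymp\ \frac{A^{N(K,r)}}{\log A}.\ } \tag{2}$$
*For $r=K-1$, the rank is unrestricted and the exponent is $\binom{K-1}{2}$. In this case a positive-definite $S$ achieves the stated order.*

The proof is completed in Appendix D.2. In the examples, at every ratio $n/d$ strictly between $A$ and $cA^{N(K,r)}/\log A$, the fit without an intercept has a finite MLE with probability tending to one. On the same data, the fit with an intercept has one with probability tending to zero. The model is fixed as $n,d\to\infty$, so every class occupies a positive fraction of the sample.

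### 2.3 Rare classes and signal strength

The next theorem applies to each signal individually.

**Theorem 2.3.** *For every $K\ge2$ and $S\succeq0$,*
$$\alpha_\star^0+\frac1{p\log(1/p)}\ \lesssim\ \alpha_\star\ \lesssim\ \alpha_\star^0+\frac{1}{p\log\big(e+1/(p\alpha_\star^0)\big)}. \tag{3}$$

The proof is in Appendix B. If $p\gtrsim1/\alpha_\star^0$, the thresholds have the same order, however strong the signal. If $\alpha_\star^0\le p^{-1+\delta}$ for a fixed $\delta>0$, then $\alpha_\star$ has order $1/(p\log(1/p))$, with constants also depending on $\delta$.

The construction behind Theorem 2.2 also shows how slowly the thresholds can grow with signal strength.

**Theorem 2.4.** *For $K\ge3$ and $\gamma\ge1$,*
$$\inf_{\|S\|_{\rm op}\ge\gamma^2}\alpha_\star^0(S)\ \asymp\ \inf_{\|S\|_{\rm op}\ge\gamma^2}\alpha_\star(S)\ \asymp\ \gamma^{1/(K-1)}.$$

**Proof strategy.** Appendix A replaces (1), at the cost of constants, by the minimization of a margin loss over affine scores and a pseudometric on the classes. Appendix B removes the intercepts from any such scores and bounds the increase in loss. Appendix C bounds $p$ from below by a negative power of $\alpha_\star^0$. Appendix D constructs the matching examples and proves Theorems 2.2 and 2.4.

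## 3 Interpreting the Power Law

### 3.1 A four-class example

Let $\xi_1=z_1+z_2$ and $\xi_2=z_1+2z_2$, and take the true predictors
$$\Big(0,\ \ L\xi_1,\ \ L^2\xi_2,\ \ \tfrac13(L\xi_1+L^2\xi_2)\Big)$$
with $L$ large. The following description is made rigorous in Appendix D.

Classes $0$ and $1$ overlap on a set of probability of order $1/L$. Once $n/d\gg L$, a separator must give them the same predictor. The boundary between their union and class $2$ is $L\xi_2=(\xi_1)_+$, which bends by an angle of order $1/L$. Every hyperplane therefore errs on a fraction of at least that order, and class $2$ is forced into the same tie. Thus a signal of size $L^2$ permits no more separation than one of size $L$.

Class $3$ is competitive only where all the predictors are close, and its probability is $O(L^{-3})$. A separator must distinguish it from the other three classes, which together fill almost all of the space. A hyperplane through the origin cannot do this. A distant affine hyperplane can, using the high-dimensional noise coordinates, until $n/d$ reaches order $L^3/\log L$.

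### 3.2 The role of the rank

With more classes, the same construction uses scales $L,L^2,\dots,L^{K-2}$. At rank $r\le K-2$, the probability of the central class is controlled by the product of the $r$ largest scales. Summing their exponents gives $r(2K-3-r)/2$.

Each bend must occur where the remaining classes are not dominant. Three dimensions suffice to arrange this for any number of classes. Two do not: Proposition C.4 shows that the short edges of a coefficient polygon can be removed while the directions of its long edges are preserved. This is why the exponent stays at $3$ in rank two.

### 3.3 Nonzero true intercepts

Theorem 2.1 also holds for a fixed $b_0\ne0$, with $b_0$ included in the label law. If $\|b_0\|_\infty\le B$, every conditional class probability is within a factor $e^{2B}$ of its value at $b_0=0$. The same is then true of every denominator in (1), and hence of both thresholds. Theorem 2.2 therefore extends to this case, with constants depending on $K$ and $B$.

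Some restriction on $b_0$ is necessary. For $K=2$ and $S=0$, formula (1) gives $\alpha_\star^0=2$ for every $b_0$. Lemma A.2 gives $\alpha_\star\to\infty$ as $b_0\to\infty$.

## 4 Discussion

For Gaussian features and zero true intercept, fitting an intercept changes the existence threshold by a bounded factor with at most three classes. With more classes, the worst case is a power law whose exponent is quadratic in $K$. A large ratio always requires a rare class.

We have not optimized the constants. The largest ratio for three classes remains unknown, as does the correct dependence of the constants on $K$. The two sides of (3) can also differ by a logarithmic factor when $\alpha_\star^0$ is close to $1/p$. This does not affect the matching bounds in (2).

## A A Scalar Form of the Thresholds

This appendix uses only positivity of the $\pi_j$, so it applies to any true intercept.

Let $G$ be a standard normal variable with density $\phi$, and put $\rho(s)=\mathbb E(G-s)_+^2$. This function is positive and decreasing, with $\rho(s)+\rho(-s)=1+s^2$. In particular, $\rho(0)=1/2$. For $s\ge0$,
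$$\phi(s+2)\le\rho(s)\le\tfrac12e^{-s^2/2},\qquad s^2\le\rho(-s)\le1+s^2. \tag{4}$$
The first pair follows from $\rho(s)=\int_0^\infty u^2\phi(u+s)\,du$, and the second from the preceding identity. Write $\nu_j(E)=\mathbb P(z\in E,\ Y=j)$.

A *score system* $(v,\sigma)$ consists of affine functions $v_0,\dots,v_q$ on $\mathbb R^q$ and a nonzero pseudometric $\sigma$ on $\{0,\dots,q\}$, such that $v_j\equiv v_k$ whenever $\sigma_{jk}=0$. It is *homogeneous* if all $v_j(0)=0$. Its margins and cost are
$$m_j(z)=\min_{k:\,\sigma_{jk}>0}\frac{v_j(z)-v_k(z)}{\sigma_{jk}},\qquad \operatorname{cost}(v,\sigma)=\sum_j\int\rho(m_j)\,d\nu_j.$$
By the triangle inequality, each minimum is over a nonempty set. Let $h$ be the infimum of the cost over all score systems, and $h^0$ the infimum over homogeneous ones.

**Proposition A.1.** *Both $h\alpha_\star$ and $h^0\alpha_\star^0$ lie in $[1/(Kq),\,Kq/2]$.*

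*Proof.* Both constructions below preserve the absence of an intercept, so we treat the two cases together.

*From matrices to scores.* Fix $0<\beta<\alpha_\star$, and choose $(H,M,a)$ whose inner infimum in (1) exceeds $\beta$. Set
$$v_j(z)=e_j^\top(Mz+a),\qquad \sigma_{jk}=|H(e_j-e_k)|.$$
The pseudometric is nonzero because $H\ne0$. For $j\ne k$, test (1) with $\Lambda=(e_j-e_k)(e_j-e_k)^\top$. The functional $(e_j-e_k)^\top$ is nonnegative on $\mathcal C_j$ and nonpositive on $\mathcal C_k$. Therefore, with $G$ independent of $z$,
$$\mathbb E\big[\pi_j(v_j-v_k+\sigma_{jk}G)_-^2+\pi_k(v_k-v_j+\sigma_{jk}G)_-^2\big]\le\sigma_{jk}^2/\beta.$$
If $\sigma_{jk}=0$, positivity of $\pi_j$ and $\pi_k$ gives $v_j\equiv v_k$. Otherwise,
$$\int\rho\Big(\frac{v_j-v_k}{\sigma_{jk}}\Big)d\nu_j+\int\rho\Big(\frac{v_k-v_j}{\sigma_{jk}}\Big)d\nu_k\le\frac1\beta.$$
Summing over unordered pairs gives $h\le Kq/(2\beta)$. Let $\beta\uparrow\alpha_\star$.

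*From scores to matrices.* Let $(v,\sigma)$ have cost $\varepsilon$. We use Fréchet's embedding of a metric by its distance functions. Define $w_0,\dots,w_q\in\mathbb R^q$ and $H\succeq0$ by
$$(w_l)_k=\sigma_{kl}-\sigma_{0l},\qquad H^2=\frac1K\sum_{l=0}^q w_lw_l^\top.$$
Then $H\ne0$, since $w_0\ne0$. The triangle inequality gives $|H(e_j-e_k)|\le\sigma_{jk}$.

Choose $M,a$ so that $(Mz+a)_k=v_k(z)-v_0(z)$. Put $V=Mz+Hg+a$, with $V_0=0$, and
$$t=\max_{k:\,\sigma_{Yk}>0}\frac{(V_k-V_Y)_+}{\sigma_{Yk}}.$$
We have $V_k=V_Y$ whenever $\sigma_{Yk}=0$. Hence $V_k-V_Y\le t\sigma_{Yk}$ for all $k$, which says that $V-tw_Y\in\mathcal C_Y$.

Given $(z,Y)$, each $(V_k-V_Y)/\sigma_{Yk}$ in the maximum is Gaussian, with mean at most $-m_Y(z)$ and variance at most one. Convexity of $s\mapsto s_+^2$ gives $\mathbb Et^2\le q\varepsilon$. For every $\Lambda\succeq0$, it follows that
$$\mathbb E\operatorname{dist}_\Lambda^2(V,\mathcal C_Y)\le\mathbb E[t^2w_Y^\top\Lambda w_Y]\le Kq\varepsilon\operatorname{tr}(\Lambda H^2).$$
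Thus $\alpha_\star\ge1/(Kq\varepsilon)$. Let $\varepsilon\downarrow h$. □

**Lemma A.2** (A rare class). *One has $\alpha_\star\gtrsim1/(p\log(1/p))$.*

*Proof.* Give a class of probability $p$ the constant score $-T$, where $T^2=2\log(1/p)$, and give every other class score zero. Let $\sigma$ equal one between this class and the others, and zero otherwise. By (4), the cost is
$$p\rho(-T)+(1-p)\rho(T)\le p\big(\tfrac32+2\log(1/p)\big).$$
Since $p\le1/2$, Proposition A.1 proves the claim. □

## B Removing the Intercept

### B.1 Two dilation lemmas

Put $D_j(z)=\max_k(\theta_k-\theta_j)^\top z\ge0$. At zero true intercept,
$$K^{-1}e^{-D_j(z)}\le\pi_j(z)\le e^{-D_j(z)}. \tag{5}$$

**Lemma B.1.** *For every class $j$, Borel set $E$, and $0<t\le1$,*
$$\nu_j\{z:tz\in E\}\le Kt^{-q}\nu_j(E),\qquad \nu_j\{|z|\le1\}\gtrsim\mathbb P(Y=j).$$

*Proof.* Since $D_j(tz)=tD_j(z)$, (5) gives $\pi_j(z)\le K\pi_j(tz)$. The Gaussian density is at least as large at $tz$ as at $z$. A change of variables proves the first inequality.

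The radius and direction of $z$ are independent. The same pointwise comparison therefore gives
$$\mathbb E[\pi_j\mid |z|>1]\le K\,\mathbb E[\pi_j\mid |z|\le1].$$
This proves the second inequality. □

The next lemma is the main geometric step. Consider inputs at which one score beats another by an amount comparable to their intercept difference. The lemma controls their probability by the probability that dilation changes the decision. The two decision regions need not be adjacent, and no conditioning assumption is made on the slopes.

**Lemma B.2.** *Let $f_0,\dots,f_q$ be affine functions on $\mathbb R^q$. Say that $l$ leads at $z$ if $f_l(z)=\max_i f_i(z)$, and set*
$$U=\{z:\text{no index leads at both }z\text{ and }z/2\}.$$
*Suppose that $k$ leads at both $w$ and $w/2$ for some $|w|\le1$. If $a=f_j(0)-f_k(0)>0$, then*
$$\mathbb P\{j\text{ leads at }z,\ \ f_j(z)-f_k(z)\le4a\}\lesssim\mathbb P(z\in U).$$

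*Proof.* Subtract $f_k$ from all functions and rescale, so that $f_k\equiv0$ and $a=1$. Let $E$ be the set on the left, and put $\delta=1/K$.

*Splitting the intercepts.* The $K$ numbers $f_l(0)$ include $0$ and $1$. Some open interval $(b,b+\delta)\subset(0,1)$ therefore contains none of them. Define
$$I=\{l:f_l(0)\ge b+\delta\},\qquad F_+=\max_{l\in I}f_l,\qquad F_-=\max_{l\notin I}f_l.$$
Then $j\in I$ and $k\notin I$. We claim that
$$\{0<F_--F_+<\delta\}\subset U. \tag{6}$$
At a point $z$ of this set, only indices outside $I$ lead. Only indices in $I$ lead at $z/2$, because
$$2F_+(z/2)\ge F_+(z)+b+\delta>F_-(z)+b\ge2F_-(z/2).$$
This proves (6). Also, since $k$ leads at $w/2$,
$$\Delta_l:=-f_l(w)=f_l(0)-2f_l(w/2)\ge\delta\qquad(l\in I).$$

*Moving toward $w$.* Fix $z\in E$. For $0\le t\le1$, put
$$z(t)=(1-t)z+tw,\qquad \psi(t)=F_-(z(t))-F_+(z(t)).$$
The function $F_-(z(t))$ is convex and nonnegative, and it vanishes at $t=1$. It is therefore nonincreasing on $[0,1]$.

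Since $\psi(0)\le0<\psi(1)$, there is a last zero $s<1$ of $\psi$. Choose $l\in I$ with $f_l(z(s))=F_+(z(s))=F_-(z(s))$. As $z\in E$, we have $f_l(z)\le4$. Hence
$$0\le f_l(z(s))\le4(1-s)-s\Delta_l,$$
so $\tau_0:=s(4+\Delta_l)\le4$. For $s<t\le1$, monotonicity of $F_-$ along the segment gives
$$0<\psi(t)\le f_l(z(s))-f_l(z(t))\le(t-s)(4+\Delta_l).$$
For $0\le\tau\le4+\delta/2$, the time $\tau/(4+\Delta_l)$ is at most
$$t_*:=\frac{4+\delta/2}{4+\delta}<1.$$
By (6), $z(\tau/(4+\Delta_l))\in U$ whenever $\tau_0<\tau\le\tau_0+\delta/2$. Consequently, for every $z$,
$$\frac\delta2\,\mathbf 1_E(z)\le\sum_{l\in I}\int_0^{4+\delta/2}\mathbf 1_U\Big(z\Big(\frac{\tau}{4+\Delta_l}\Big)\Big)\,d\tau. \tag{7}$$

*Averaging.* Convexity gives $|z(t)|^2\le|z|^2+1$. Thus the Gaussian density at $z$ is at most $e^{1/2}$ times its value at $z(t)$. For each fixed $t\le t_*$, a change of variables yields
$$\mathbb P\{z(t)\in U\}\le e^{1/2}(1-t_*)^{-q}\,\mathbb P(z\in U).$$
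The numbers $\Delta_l$ do not depend on $z$. Taking expectations in (7) completes the proof. □

### B.2 From affine to homogeneous scores

**Proposition B.3.** *If a score system has cost $\varepsilon$, then some homogeneous score system has cost at most $\varepsilon\exp\{C(1+\varepsilon/p)\}$.*

*Proof.* Let the given system be $(v,\sigma)$, with margins $m_j$, and write $a_j=v_j(0)$. Define
$$v_j'=v_j-a_j,\qquad \sigma'_{jk}=\sigma_{jk}+|a_j-a_k|.$$
The two pseudometrics vanish on the same pairs, so $(v',\sigma')$ is a homogeneous score system. Fix an ordered pair $(j,k)$ with $\sigma_{jk}>0$, and define the linear function
$$X=(v_j'-v_k')/\sigma'_{jk}.$$
It suffices to bound $\int\rho(X)\,d\nu_j$, since the new cost is at most the sum of these integrals over such pairs.

*A point where class $k$ nearly leads.* Markov's inequality and Lemma B.1 give, for every real $s$,
$$\sum_l\nu_l\big\{z:\min(m_l(z),m_l(z/2))\le s\big\}\le\frac{C\varepsilon}{\rho(s)}. \tag{8}$$
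Set $T^2=C_1(1+\varepsilon/p)$, with $C_1\ge1$ sufficiently large and $T>0$. At $s=-T$, the right side is at most $C\varepsilon/T^2\le Cp/C_1$. By Lemma B.1, this is less than $\nu_k\{|z|\le1\}$. Hence there is $|w|\le1$ with
$$m_k(w)>-T,\qquad m_k(w/2)>-T.$$

Put $f_l=v_l-T\sigma_{kl}$. For these functions, $k$ leads at $w$ and $w/2$. By the triangle inequality, any index $l$ leads wherever $m_l\ge T$. The set $U$ of Lemma B.2 therefore satisfies
$$\mathbb P(z\in U)=\sum_l\nu_l(U)\lesssim\varepsilon/\rho(T), \tag{9}$$
by (8).

*Small new margins.* We show that
$$\nu_j\{X\le1\}\lesssim\varepsilon/\rho(5T). \tag{10}$$
The condition $X\le1$ is equivalent to
$$v_j-v_k\le\sigma_{jk}+2(a_j-a_k)_+.$$
If $a_j-a_k\le2T\sigma_{jk}$, this implies $m_j\le5T$, and (8) gives (10).

Otherwise,
$$a:=f_j(0)-f_k(0)=a_j-a_k-T\sigma_{jk}\ge(a_j-a_k)/2>0.$$
Since $T\ge1$, the condition $X\le1$ now implies $f_j-f_k\le2(a_j-a_k)\le4a$. The set where $j$ does not lead has $\nu_j$-measure at most $C\varepsilon/\rho(T)$, by (8). Lemma B.2 and (9) give a bound of the same order for the remaining part of $\{X\le1\}$. This proves (10).

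*Integrating the loss.* Because $X$ is linear, Lemma B.1 gives $\nu_j\{X\le i\}\le Ki^q\nu_j\{X\le1\}$ for $i\ge1$. Thus
$$\int_{\{X>-2\}}\rho(X)\,d\nu_j\le\Big[\rho(-2)+K\sum_{i\ge1}(i+1)^q\rho(i)\Big]\nu_j\{X\le1\}\lesssim\frac{\varepsilon}{\rho(5T)}.$$
On $\{X\le-2\}$,
$$v_j-v_k\le\sigma'_{jk}(X+1)\le\sigma_{jk}X/2.$$
On this set, $m_j\le X/2\le-1$, and (4) gives $\rho(X)\le1+X^2\le5\rho(m_j)$. Its contribution is at most $5\varepsilon$. Finally, $1/\rho(5T)\le e^{CT^2}$ by (4). □

### B.3 Proof of Theorem 2.3

The lower bound follows from $\alpha_\star\ge\alpha_\star^0$ and Lemma A.2.

For the upper bound, let $\varepsilon\downarrow h$ in Proposition B.3 and apply Proposition A.1. With $x=p\alpha_\star$ and $x_0=p\alpha_\star^0$, we obtain
$$x\le x_0\exp\{C(1+1/x)\}.$$
If $x\ge1$, then $\alpha_\star\lesssim\alpha_\star^0$. If $x<1$, then
$$1/x_0\le x^{-1}e^{2C/x}\le e^{(2C+1)/x}.$$
Hence $\log(e+1/x_0)\lesssim1/x$, which bounds $\alpha_\star$ by a constant times the last term of (3). □

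## C How Rare Can a Class Be?

Let $P=\operatorname{conv}\{\theta_0,\dots,\theta_q\}$. Its dimension is $\operatorname{rank}S$. We first give a geometric lower bound for $\alpha_\star^0$.

**Lemma C.1.** *Let $\mu_0,\dots,\mu_q\in\mathbb R^q$ be not all equal, with distinct values at distance at least $R>0$. If*
$$\operatorname{dist}(\theta_j+\mu_k-\mu_j,\,P)\le2\qquad\text{for all }j,k,$$
*then $\alpha_\star^0\gtrsim R$.*

*Proof.* Use $v_j(z)=\mu_j^\top z$ and $\sigma_{jk}=\mathbf 1\{\mu_j\ne\mu_k\}$. For a pair with $\sigma_{jk}=1$, put $X=(\mu_j-\mu_k)^\top z$. The hypothesis gives $X_-\le D_j(z)+2|z|$. By (5), $\pi_j(z)\le e^{2|z|-X_-}$.

The Gaussian density multiplied by $e^{2|z|}$ is at most $Ce^{-|z|^2/4}$. Integrating first over the directions orthogonal to $\mu_j-\mu_k$ gives
$$\int\rho(X)\,d\nu_j\le\frac CR\int_{\mathbb R}e^{-s_-}\rho(s)\,ds\lesssim\frac1R.$$
Summing over pairs shows $h^0\lesssim1/R$. Apply Proposition A.1. □

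### C.1 A bound in every rank

Take a Euclidean minimum spanning tree on the $K$ labeled points $\theta_j$. Let its edge vectors be $w_1,\dots,w_q$, with lengths $s_1\le\dots\le s_q$. Zero lengths are allowed, and $s_0=0$.

**Lemma C.2.** *For $1\le i\le q$, one has $1+s_i\lesssim(\alpha_\star^0)^i$.*

*Proof.* Suppose $s_i>0$, and delete edges $i,\dots,q$. Each remaining component has diameter at most $D:=1+qs_{i-1}$. Points in different components are at distance at least $s_i$, since otherwise an edge exchange would shorten the tree.

Choose one representative point in each component. Let $\mu_j$ be the representative of $j$'s component, divided by $D$. Then $\theta_j+\mu_k-\mu_j$ is within distance two of $\theta_j+(\theta_k-\theta_j)/D\in P$. Lemma C.1 gives
$$s_i\lesssim\alpha_\star^0(1+s_{i-1}).$$
This also holds when $s_i=0$. Induction and $\alpha_\star^0>1$ finish the proof. □

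**Proposition C.3.** *If $\operatorname{rank}S\le r\le q$, then $p\gtrsim(\alpha_\star^0)^{-r(2K-3-r)/2}$.*

*Proof.* Put $r'=\min\{r,q-1\}$. Apply Gram–Schmidt to $w_{q-1},\dots,w_1$ in that order, skipping dependent vectors. After an orthogonal change of coordinates,
$$w_{q-i}\in\operatorname{span}\{e_l:1\le l\le\min(i,r')\}\qquad(1\le i<q).$$
On the symmetric set
$$B=\Big\{z:|z_l|\le\frac1{q(1+s_{q-l})}\text{ for }1\le l\le r'\Big\},$$
we consequently have $|w_i^\top z|\le1$ for every $i<q$.

Fix a class $j$, and orient the remaining edge $w_q$ toward the side of the tree containing $j$. Summing along tree paths shows that $D_j(z)\le q$ on $B\cap\{w_q^\top z\ge0\}$. By symmetry, this set has probability at least $\mathbb P(z\in B)/2$. Now (5) and Lemma C.2 give
$$\mathbb P(Y=j)\gtrsim\prod_{l=1}^{r'}\frac1{1+s_{q-l}}\gtrsim(\alpha_\star^0)^{-\sum_{l=1}^{r'}(q-l)}.$$
The sum is unchanged if $r'$ is replaced by $r$, and it equals $r(2K-3-r)/2$. □

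### C.2 Ranks one and two

**Proposition C.4.** *If $\operatorname{rank}S\le1$, then $p\gtrsim1/\alpha_\star^0$. If $\operatorname{rank}S\le2$, then $p\gtrsim(\alpha_\star^0)^{-3}$.*

*Proof.* If $S=0$ or $K=2$, then $p=1/K$. Assume otherwise. By John's theorem (John, 1948), applied in the span of $P$, there are a point $o$ and a centered ellipse $\mathcal E$ with
$$o+\mathcal E\subset P\subset o+2\mathcal E.$$
Take its semiaxes $\lambda_1\ge\lambda_2\ge0$ along the first two coordinates. In rank one the ellipse is a segment and $\lambda_2=0$. Since $D_j(z)\le4\lambda_1|z_1|+4\lambda_2|z_2|$, (5) gives
$$p\gtrsim\frac1{(1+\lambda_1)(1+\lambda_2)}.$$
Both claims will follow from
$$\lambda_1\lesssim\alpha_\star^0(1+\lambda_2),\qquad \lambda_2\lesssim\alpha_\star^0. \tag{11}$$

*The long axis.* The first coordinates of the $\theta_j$ have a gap of length $\Delta\ge2\lambda_1/q$. Put $D=1+4\lambda_2$. Set $\mu_j=(\Delta/D)e_1$ for classes to the right of the gap and $\mu_j=0$ for the others.

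For $j,k$ on opposite sides, choose $t$ so that $t(\theta_k-\theta_j)$ and $\mu_k-\mu_j$ have the same first coordinate. Then $0<t\le1/D$, and their second coordinates differ by at most $4\lambda_2/D\le1$. Lemma C.1 gives the first inequality in (11).

*The short axis: removing short edges.* Suppose $\lambda_2>0$. Translate by $-o$ and divide the two coordinates by $\lambda_1$ and $\lambda_2$. The resulting polygon $P'$ contains the unit disc and lies in the disc of radius two. Write $\theta_j'$ for the transformed points, and $\eta_i$ for the edge vectors of $P'$ in cyclic order. There are at most $K$ edges, and
$$\sum_i\eta_i=0,\qquad \sum_i|\eta_i^\top u|\ge4\quad\text{for }|u|=1.$$
The second sum is twice the width of $P'$ in direction $u$.

Call an edge short if its length is less than $1/K$, and long otherwise. The short edges have total length at most one, so $\sum_{\rm long}|\eta_i^\top u|\ge3$ for every unit $u$. Comparison of support functions shows that
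$$\Big\{\sum_{\rm long}\xi_i\eta_i:|\xi_i|\le1/3\Big\}$$
contains the unit disc. We may therefore choose such coefficients with $\sum_{\rm long}\xi_i\eta_i=\sum_{\rm short}\eta_i$.

Set $t_i=\frac34(1+\xi_i)\in[\frac12,1]$ on long edges and $t_i=0$ on short edges. Then $\sum_it_i\eta_i=0$. The cyclically ordered vectors $t_i\eta_i$ and $(1-t_i)\eta_i$ are the edges of convex polygons $Q$ and $Q'$, the latter possibly degenerate. Edge vectors add under Minkowski addition, so after translation $P'=Q+Q'$.

*Separation of the vertices.* The polygon $Q$ has diameter at most four, width at least $3/4$ in every direction, and edges of length at least $1/(2K)$. By John's theorem, it contains a disc of radius $3/16$. Radial projection from the center of that disc maps $\partial Q$ onto the unit circle. This map preserves cyclic order and is bi-Lipschitz with absolute constants. In a finite subset of a circle, the minimum distance is attained by consecutive points. Hence any two vertices of $Q$ are at distance at least $c$.

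*Assigning vertices to classes.* Write $\theta_j'=y+y'$, with $y\in Q$ and $y'\in Q'$. By Carathéodory's theorem, $y$ is a convex combination of at most three vertices of $Q$. One of them, say $\omega_j$, has weight at least $1/3$. Thus $y=\frac13\omega_j+\frac23y''$ for some $y''\in Q$, and
$$\theta_j'+\tfrac13(\omega-\omega_j)\in P'\qquad\text{for every }\omega\in Q. \tag{12}$$
The $\omega_j$ are not all equal. Otherwise, (12) and convexity would place a nonzero translate of the compact set $P'$ inside $P'$.

Finally, put $\mu_j=\frac13\operatorname{diag}(\lambda_1,\lambda_2)\omega_j$, viewed in $\mathbb R^q$. By (12), $\theta_j+\mu_k-\mu_j\in P$. Distinct values of $\mu_j$ are at distance at least $c\lambda_2$. Lemma C.1 gives the second inequality in (11). □

## D Extremal Examples and Completion of the Proofs

### D.1 A chain of forced ties

Fix integers $J,\ell$ with $2\le J\le q$ and $\min\{3,J\}\le\ell\le J$. For $L\ge1$, define
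$$u_i=(1,i,\dots,i^{\ell-1},0,\dots,0)^\top\in\mathbb R^q,\qquad \theta_0=0,\qquad \theta_i=L^iu_i\quad(1\le i\le J). \tag{13}$$
Any $\ell$ of the $u_i$ are linearly independent, by the Vandermonde determinant. There are finitely many choices of $(J,\ell)$, so constants depending on them depend only on $K$.

**Lemma D.1.** *Assume (13), and suppose each $\theta_l$ with $l>J$ is within distance one of $\operatorname{conv}\{\theta_0,\dots,\theta_J\}$. There is $c_0=c_0(K)>0$ such that every score system of cost less than $c_0/L$ has $\sigma_{0i}=0$ for all $i\le J$.*

*Proof.* *Isolating three classes.* Fix $2\le i\le J$. There is a vector $z^*$, independent of $L$, such that
$$u_{i-1}^\top z^*=u_i^\top z^*=0,\qquad u_l^\top z^*\le-2\quad(1\le l\le J,\ l\ne i-1,i).$$
For $J=2$, take $z^*=0$. Otherwise $\ell\ge3$, and we take the coefficient vector of the polynomial $-(t-i+1)(t-i)$.

Use coordinates $x=u_{i-1}^\top z$, $y=u_i^\top z$, and the projection $\zeta$ of $z$ onto $\{u_{i-1},u_i\}^\perp$. The last coordinate is absent when $q=2$. For a sufficiently small $\kappa=\kappa(K)>0$, all the other $u_l^\top z$ are nonpositive on
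$$B_i=\{|x|\le5\kappa,\ |y|\le5\kappa,\ |\zeta-z^*|\le\kappa\}.$$
This set is bounded and independent of $L$. On it, the density of $(x,y,\zeta)$ is at least $c$, and
$$\max_{0\le l\le q}\theta_l^\top z\le\max\{0,\,L^{i-1}x,\,L^iy\}+C. \tag{14}$$

*The first tie.* On $B_2\cap\{|x|\le5\kappa/L,\ y\le0\}$, both $\pi_0$ and $\pi_1$ are at least $c$, by (5) and (14). This set has probability at least $c/L$. If $\sigma_{01}>0$, put $s=(v_0-v_1)/\sigma_{01}$. Then
$$\rho(m_0)+\rho(m_1)\ge\rho(s)+\rho(-s)\ge1,$$
so the cost is at least $c/L$.

*Each subsequent tie.* Suppose $2\le i\le J$, $\sigma_{0,i-1}=0$, and $\sigma_{0i}>0$. Then $\sigma_{i-1,i}>0$, and
$$f:=v_i-v_0=v_i-v_{i-1}$$
is a single affine function. On $B_i$, (14) gives
$$\pi_i\ge c\ \text{ if }Ly>x_+,\qquad \pi_0+\pi_{i-1}\ge c\ \text{ if }Ly<x_+.$$
Let $E\subset B_i$ consist of the points with $Ly>x_+$ and $f\le0$, together with those with $Ly<x_+$ and $f\ge0$. A nonpositive margin incurs loss at least $1/2$. The cost is therefore at least $c\,\mathbb P(z\in E)$.

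Fix $\zeta$ with $|\zeta-z^*|\le\kappa$, and use $(x,Ly)$ as planar coordinates. For $\xi\in(-\kappa/2,\kappa/2)^2$, consider
$$\kappa(-4,-1)+\xi,\qquad \kappa(4,3)+\xi,\qquad \kappa(0,1)+\xi.$$
All three points lie in $B_i$. The first two satisfy $Ly<x_+$. The third is their midpoint and satisfies $Ly>x_+$. An affine function cannot be negative at two points and positive at their midpoint, so at least one of the three belongs to $E$.

As $\xi$ varies, the points fill three disjoint squares of area $\kappa^2$. The section of $E$ thus has area at least $\kappa^2$ in the coordinates $(x,Ly)$, and at least $\kappa^2/L$ in the coordinates $(x,y)$. Integrating over $\zeta$ gives $\mathbb P(z\in E)\gtrsim1/L$. The cost is again at least $c/L$, and induction on $i$ proves the lemma. □

### D.2 Proof of Theorem 2.2

*Upper bounds.* If $K\le3$, Proposition C.3 with $r=q$ gives $1/p\lesssim\alpha_\star^0$. Proposition C.4 gives the same bound in rank at most one. Theorem 2.3 then proves (i).

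For (ii), write $N=N(K,r)\ge3$, and suppose $\operatorname{rank}S\le r$ and $\alpha_\star^0\le A$. Propositions C.3 and C.4 give $1/p\le CA^N$. The function $y\mapsto y/\log(e+y/A)$ is increasing on $(0,\infty)$. For large $A$, Theorem 2.3 therefore yields
$$\alpha_\star\lesssim A+\frac{CA^N}{\log(e+CA^{N-1})}\lesssim\frac{A^N}{\log A}.$$

*The examples.* In (13), choose
$$(J,\ell)=\begin{cases}(2,2),&r=2,\\ (K-2,\ \min\{r,K-2\}),&r\ge3.\end{cases}$$
These choices are admissible, and they satisfy $J<q$ and $\sum_{i=J-\ell+1}^Ji=N$. Give every class $l>J$ the coefficient vector
$$\bar\theta=\frac1{J+1}\sum_{i=0}^J\theta_i.$$
The Gram matrix then has rank $\ell\le r$. When $r=K-1$, use $\theta_q=\bar\theta+e_q$ instead. In that case $\theta_1,\dots,\theta_{q-1}$ span the first $q-1$ coordinates, so $S\succ0$. Lemma D.1 applies in every case.

*The threshold with an intercept.* Because $\theta_0=0$,
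$$\max_{0\le i\le J}\theta_i^\top z-\bar\theta^\top z\ge\frac1{J+1}\max_{0\le i\le J}|\theta_i^\top z|.$$
For $l>J$, (5) gives
$$\pi_l(z)\le\exp\Big\{|z_q|-c\sum_{i=J-\ell+1}^JL^i|u_i^\top z|\Big\}.$$
The $\ell$ variables $u_i^\top z$ in the sum have a bounded joint density. They are independent of $z_q$, since $\ell<q$. Integration yields
$$\mathbb P(Y=l)\lesssim\prod_{i=J-\ell+1}^JL^{-i}=L^{-N}\qquad(l>J). \tag{15}$$
The function $t\log(1/t)$ is increasing on $(0,1/e)$. For large $L$, Lemma A.2 consequently gives $\alpha_\star\gtrsim L^N/\log L$.

*The threshold without an intercept.* Take $L$ large enough that $c_0/L\le1/8$ and, by (15), $\mathbb P(Y>J)\le1/4$. Suppose a homogeneous score system has cost less than $c_0/L$. Lemma D.1 gives $\sigma_{0i}=0$ for every $i\le J$. Since $\sigma$ is nonzero, some $l>J$ has $\sigma_{0l}>0$.

The function $v_l-v_0$ is linear, so it is nonnegative with probability at least $1/2$. Hence the event
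$$\{v_l(z)\ge v_0(z),\ Y\le J\}$$
has probability at least $1/4$. On this event, $m_Y(z)\le0$. The cost is therefore at least $1/8$, a contradiction.

Thus $h^0\ge c_0/L$, and Proposition A.1 gives $\alpha_\star^0\le C_2L$ for some $C_2=C_2(K)$. Taking $L=A/C_2$ proves the lower bound in (2). □

### D.3 Proof of Theorem 2.4

Every $\theta_j$ is joined to $\theta_0=0$ by at most $q$ edges of the minimum spanning tree. Hence $\|S\|_{\rm op}\le\operatorname{tr}S\le q^3s_q^2$. If $\|S\|_{\rm op}\ge\gamma^2$, Lemma C.2 gives
$$\alpha_\star\ge\alpha_\star^0\gtrsim\gamma^{1/q}.$$

Conversely, use (13) with $J=\ell=q$ and $L=\gamma^{1/q}$. Then $\|S\|_{\rm op}\ge|\theta_q|^2\ge\gamma^2$. By Lemma D.1, a score system of cost less than $c_0/L$ would have $\sigma\equiv0$, which is not allowed. Therefore $h\ge c_0/L$, and Proposition A.1 gives
$$\alpha_\star^0\le\alpha_\star\lesssim\gamma^{1/q}.\qquad\square$$
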